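# The Effective Number of Clients in Federated Learning with Wide Split Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated learning often divides a network into shared neurons, which a server averages, and personalized neurons, which stay on the clients. We ask how many clients' worth of data one such method, FedSplit (Wang, Tang and Li, 2023), is able to use. We study wide two-layer ReLU networks in the neural tangent regime. With a common test distribution, plain averaging over all clients, and a split fixed in advance that gives the two groups equal weight, the answer is four. For any number of clients and any loss, the average test error is at least that of the best kernel expansion on the inputs of four randomly chosen clients, up to a term that vanishes with the width. Four cannot be lowered, and we give the exact number for other weights, server step sizes and participation rates.

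We then let an arbitrary rule, such as factor analysis, choose a constant fraction of personalized neurons in every round. Suppose the inputs are nearly orthogonal and polynomially many in the dimension $d$, and the server averages small gradient increments of the quadratic loss without overwriting weights. Then learning components of degree $\ell$ still requires order $d^\ell$ samples *per client*.

## 1 Introduction

In federated learning (FL), clients train together without exchanging their data (McMahan et al., 2017). A client joins because the federation holds far more data than it does. Since clients differ, many methods keep part of the model private, with the intention that the shared part will learn what the clients have in common.

Wang, Tang and Li (2023) make this division neuron by neuron. Their FedSplit method averages the updates of some hidden neurons and leaves the others local. Their FedFac method selects the two groups by factor analysis. For wide two-layer networks they give a convergence rate and a generalization upper bound. These results do not say how much of the federation's data a client benefits from, which is the question we study.

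An example illustrates the issue. Let the inputs be uniform on the sphere in $\mathbb R^d$. Give every client $d/10$ noiseless observations of the same linear function of unit variance. Least squares has expected error $0.9$ on one client's data and $0.6$ on the pooled data of four. With many clients, a fully shared wide network has error close to zero. Yet infinitely wide FedSplit with plain averaging has expected error at least $9/13\approx0.69$, whatever the number of clients and the training time.

The cause is that both groups of neurons respond to the same residuals. The shared neurons cannot acquire the common signal unless the personalized neurons acquire a fixed proportion of it too. Each client must build that proportion from its own few samples, and the resulting error is never averaged.

We first make this exact for a split fixed in advance and a common test distribution. If the personalized neurons carry a fraction $q$ of the tangent kernel, plain averaging over all clients is worth $1/q^2$ clients. FedSplit has $q=1/2$. Theorem 1 gives the lower bound on the error, and Theorem 2 shows that it is sharp. Theorem 3 finds the same number for label noise, under uniform inputs and one local step per round.

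We next ask whether a better choice of neurons removes the limit. Theorem 5 shows that it does not in high dimension, for wide networks trained by small gradient steps on nearly orthogonal inputs. It covers every static or dynamic rule that personalizes a constant fraction of the neurons and averages only increments. The main step is Proposition 4: every such set of neurons has a tangent kernel bounded below on all but a bounded number of clients. To our knowledge, these are the first lower bounds on the test error of neuron-wise personalization that do not weaken as clients are added.

Section 2 discusses earlier work. Section 3 treats fixed splits, Section 4 treats data-driven splits, and Section 5 concludes. Proofs are in the Supplementary Materials.

## 2 Related Work

### 2.1 Statistical gains of federation

Su et al. (2021) quantify the gain of FedAvg over local training, and Chen et al. (2021) compare the two in the minimax sense. Exact high-dimensional risks are known for fine-tuned linear models (Cheng et al., 2021) and graph-regularized ones (Schnoor et al., 2026). With a low-dimensional personalized head, Collins et al. (2021) obtain a per-client sample size that falls as clients are added. Our results show that a wide personalized group behaves differently.

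Ashton and Sollich (2012) find, using approximate learning curves, that transfer between imperfectly correlated Gaussian process tasks can become negligible. The limit proved here holds even when the tasks are identical.

### 2.2 Models with shared and personalized parameters

Pillutla et al. (2022) and Mishchenko et al. (2023) analyze the optimization of partially personalized models. The latter leave the choice of split open.

The closest work concerns additive linear models. Evgeniou and Pontil (2004) show that, at a regularized optimum, the shared vector is proportional to the mean of the task vectors. Equation (5) below is a version of that relation along the training path. Bietti et al. (2022) identify the ratio of global to local step sizes as the parameter that controls collaboration, and prove risk upper bounds in terms of it. We prove lower bounds with a sharp constant, and we also treat splits that depend on the data.

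### 2.3 Techniques for wide networks

Linearization follows Jacot et al. (2018), Du et al. (2019) and Chizat et al. (2019). Theorem 1 uses Maurey's sampling argument (Pisier, 1981). Invariance and dimension counts give single-learner lower bounds in Maurer and Pontil (2008) and Ghorbani et al. (2021).

Path-length bounds for gradient descent, and Hermite bounds on the least eigenvalue of the tangent kernel, appear in Oymak and Soltanolkotabi (2019, 2020). Yang and Wang (2023) study tangent kernels after random pruning. Proposition 4 differs in holding for all large sets of neurons simultaneously.

## 3 The Effective Number of Clients

### 3.1 Problem formulation

There are $C$ clients with $n$ observations each, and $N=nC$. Client $c$ holds $(x_i,y_i)$ for $i\in S_c$, where $x_i\in\mathbb R^d$ is a unit vector and $d\ge2$. Its model is $h(W_c,\cdot)$, where

$$h(W,x)=\sum_{r=1}^m a_r\big\{\sigma(w_r^\top x)-\sigma(w_r(0)^\top x)\big\},\qquad \sigma(u)=\max(u,0).\tag{1}$$

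The initial weights $w_r(0)$ are independent $N(0,I)$ vectors, common to all clients. We subtract the initial output, as in Chizat et al. (2019), and take $\sigma'(0)=1$.

A set $P$ of $m_1$ neurons is personalized and the other $m_2$ are shared. The output weights are fixed, with $a_r^2=q/m_1$ on $P$ and $a_r^2=(1-q)/m_2$ off $P$, where $0<q<1$. Wang et al. normalize each group by its own width, which is the case $q=1/2$ up to an overall factor $\sqrt2$. The usual normalization $a_r^2=1/m$ is the case $q=m_1/m$.

The tangent kernel is

$$H(x,x')=x^\top x'\,\Pr_{w\sim N(0,I)}(w^\top x\ge0,\ w^\top x'\ge0)=\frac u4+\frac{u\arcsin u}{2\pi},\qquad u=x^\top x'.$$

Put $V_c=\operatorname{span}\{H(x_i,\cdot):i\in S_c\}$. Weight matrices carry the Frobenius norm, and Gram and Jacobian matrices the operator norm.

**Assumption 1 (Fixed split).** The set $P$ is chosen independently of the initialization and does not change. All clients are tested under one probability measure $\mu$ on the sphere, and functions carry the $L^2(\mu)$ norm.

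**Definition 1 (The $j$-client oracle).** For $f\in L^2(\mu)$, let

$$\mathcal A_j(f)=\frac1{C^j}\sum_{c_1,\dots,c_j\in[C]}\operatorname{dist}^2\big(f,\ V_{c_1}+\dots+V_{c_j}\big).$$

This is the error of the best kernel expansion on the inputs of $j$ clients drawn with replacement.

### 3.2 Model estimation

**Local update.** In each round, $K$ of the $C$ clients are active. An active client starts from $W_c(t)$ and takes steps of the form

$$W\leftarrow W+\sum_{i\in S_c}\xi_i\nabla h(W,x_i).\tag{2}$$

The real coefficients $\xi_i$ may be arbitrary. This covers any loss, minibatch rule, step size schedule and number of local steps. Gradient descent on the quadratic loss takes $G$ steps with $\xi_i=(\eta_l/n)(y_i-h(W,x_i))$. Write $\Delta_c(t)$ for the total increment, which is zero for idle clients.

**Global update.** Superscripts $p$ and $s$ denote restriction to personalized and shared neurons. With server step size $\eta_g>0$,

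$$W_c(t+1)=W_c(t)+\Delta_c^p(t)+\frac\eta C\sum_{b=1}^C\Delta_b^s(t),\qquad \eta=\frac{\eta_gC}{K}.\tag{3}$$

**Definition 2 (Effective number of clients).** Put $\tau=q+\eta(1-q)$ and

$$k=\Big(\frac\tau q\Big)^2=\Big(1+\eta_g\,\frac CK\,\frac{1-q}{q}\Big)^2.\tag{4}$$

Plain averaging over all clients means $\eta_g=1$ and $K=C$. It gives $k=1/q^2$, which is $4$ for FedSplit.

At the end of any round, let $\alpha_i$ be the sum of all coefficients $\xi_i$ applied so far to observation $i$. Define

$$v_c=\tau\sum_{i\in S_c}\alpha_iH(x_i,\cdot),\qquad \bar v=\frac1C\sum_cv_c,\qquad \tilde h_c=\bar v+\frac{v_c-\bar v}{\sqrt k}.\tag{5}$$

We call $\tilde h_c$ the kernel predictor of client $c$, and write $\mathcal R(f)=C^{-1}\sum_c\|\tilde h_c-f\|^2$.

### 3.3 Theoretical properties

For a sufficiently large absolute constant $c_0$, let
$$m_0(R,\epsilon,\delta)=c_0\big\{R^2\epsilon^{-6}+(d+\log(1/\delta))\epsilon^{-4}\big\}.$$

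**Theorem 1 (Limit of collaboration).** *Suppose Assumption 1 holds.*

*(a) For all data, all coefficients, every round and every $f\in L^2(\mu)$,*
$$\mathcal R(f)\ \ge\ \mathcal A_{\lceil k\rceil}(f).$$

*(b) Let $\Lambda>0$, $\epsilon,\delta\in(0,1)$ and $\min(m_1,m_2)\ge m_0((2+\eta)\Lambda,\epsilon,\delta)$. With probability at least $1-\delta$ over the initialization, every run in which each client's coefficients have total absolute value at most $\Lambda$ satisfies*
$$\max_c\sup_{\|x\|=1}|h(W_c,x)-\tilde h_c(x)|\le3(1+\eta)\Lambda\epsilon.$$

The proof is in Supplementary Materials A. Together, the two parts show that the actual networks have root mean squared error at least $\mathcal A_{\lceil k\rceil}(f)^{1/2}-3(1+\eta)\Lambda\epsilon$. For $T$ rounds of gradient descent on a 1-Lipschitz loss, one may take $\Lambda=\eta_lGT$. For fixed $\eta$ and $\Lambda$, the required width does not depend on $C$.

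Random heterogeneity does not help. Suppose the clients have random targets $f_c$, each with conditional mean $f$ given the inputs. By Jensen's inequality, the conditional expectation of $C^{-1}\sum_c\|\tilde h_c-f_c\|^2$ is at least the risk for $f$ of the conditional means of the $\tilde h_c$. These means again have the form (5), so part (a) applies.

For uniform inputs the bound becomes explicit. Let $\Pi_\ell$ project onto the spherical harmonics of degree $\ell$. Their dimension $d_\ell$ is nondecreasing in $\ell$ and has order $d^\ell$ for fixed $\ell$.

**Theorem 2 (Explicit bound and sharpness).** *Suppose Assumption 1 holds, $\mu$ is uniform, and the inputs are independent draws from $\mu$.*

*(a) For every $C$, every rule for choosing the coefficients and every $f$,*
$$\mathbb E\mathcal R(f)\ \ge\ \sum_{\ell\ge0}\frac{(d_\ell-n)_+}{(d_\ell-n)_++kn}\,\|\Pi_\ell f\|^2 .$$

*(b) Let $f$ be linear with $\|f\|=1$, and let $y_i=f(x_i)$ and $K=C$. Fix $k$, and let $d,C\to\infty$ with $n/d\to\gamma\in(0,1)$. One round consisting of one quadratic-loss gradient step of suitable size gives $\mathbb E\mathcal R(f)\to1/(1+k\gamma)$. One locally preconditioned step attains the bound in (a):*
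$$\mathbb E\mathcal R(f)\to\frac{1-\gamma}{1-\gamma+k\gamma}.$$

The proof is in Supplementary Materials B. For a linear target with uniformly random direction, any estimator based on $k'n$ observations has expected error at least $1-k'n/d$. This holds because the unobserved component of the target is conditionally symmetric. The same lower bound holds for $\mathbb E\mathcal A_{k'}(f)$ when $k'$ is an integer, by projecting onto linear functions.

If $k'<k$ and $\gamma$ is small, then $1/(1+k\gamma)<1-k'\gamma$. FedSplit can therefore beat every learner that holds fewer than $k$ clients' data, and $\lceil k\rceil$ is the least integer for which Theorem 1(a) holds.

These bounds concern components that one client has too few samples to represent. For the other components the main difficulty is noise, and the same $k$ appears. Let $(\psi_j)$ be an orthonormal basis of spherical harmonics, with eigenvalues $\lambda_j$ under $H$.

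**Theorem 3 (Label noise).** *In the setting of Theorem 2(a), let $y_i=f(x_i)+\varepsilon_i$. Assume the errors are centered, have variance $\varsigma^2$, and are independent of each other and of the inputs. Run quadratic-loss gradient descent at infinite width, so that residuals are computed from (5), with $K=C$, $G=1$ and $\eta_l\le1/\tau$. For every $C$ and every deterministic number of rounds,*

$$\mathbb E\mathcal R(f)\ \ge\ \sum_j\frac{f_j^2\,\nu_j}{f_j^2+\nu_j},\qquad f_j=\langle f,\psi_j\rangle,\qquad \nu_j=\frac{\varsigma^2}{kn}\Big(\frac{n\lambda_j}{n\lambda_j+1/2}\Big)^2,$$

*with $0/0=0$.*

The proof is in Supplementary Materials C. The right side is the risk of ideal linear shrinkage when coefficient $j$ is observed with variance $\nu_j$. For $n\lambda_j\gg1$ this variance is about $\varsigma^2/(kn)$, the value for $kn$ observations.

## 4 Data-Driven Decomposition

### 4.1 Static and dynamic rules

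Under Assumption 1 the two groups have proportional kernels. A rule that inspects the neurons can break this proportionality, and the effect can be large. If all inputs lie on a short arc of the circle, nearly half the neurons never fire. Personalizing exactly those neurons turns FedSplit into FedAvg.

We now take $a_r^2=1/m$ and $K=C$. In round $t$, update (3) uses a set $P_t$, common to all clients, with $|P_t|\ge q_0m$. This set may depend on the initialization, the data, the targets and the current increments. The model includes static FedFac, which chooses a split from a pilot run, when training restarts from $W(0)$.

Dynamic FedFac chooses a new split in each round. Its description does not specify what happens to the differences between clients when a personalized neuron becomes shared. Update (3) keeps these differences and averages only increments. We do not cover the variant that overwrites them.

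**Assumption 2 (Nearly orthogonal data).** For a fixed $L\ge1$, we have $N\le d^L$ and $|x_i^\top x_j|\le d^{-1/3}$ for $i\ne j$. Moreover, $\sum_{i\in S_c}y_i^2\le n$ for every $c$. The inputs do not depend on the initialization.

Polynomially many uniform inputs satisfy the inner product condition with probability tending to one. The assumption does not require the clients to have similar distributions.

### 4.2 Theoretical properties

For $P\subseteq[m]$, define the $N\times N$ Gram matrix
$$(\mathbf H_P)_{ij}=\frac1m\sum_{r\in P}x_i^\top x_j\,\mathbb I\{w_r(0)^\top x_i\ge0,\ w_r(0)^\top x_j\ge0\}.$$
This matrix can be singular for large $P$: take the neurons that are inactive on $x_1$. The next result limits the number of clients on which this can happen.

**Proposition 4 (Uniform spectral bounds).** *Fix $L$ and $q_0\in(0,1)$. There are positive constants $\lambda_0,B$ such that the following holds for all sufficiently large $d$. Under Assumption 2, if $m\ge d^{14L+9}$, then with probability at least $1-1/(2d)$, simultaneously for all $P$ with $|P|\ge q_0m$:*

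*(i) $\mathbf H_{[m]}\succeq\lambda_0I$;*

*(ii) $\mathbf H_{[m]}\preceq B(\mathbf H_P+I)$;*

*(iii) for all but at most $B$ clients $c$, the $S_c\times S_c$ block of $\mathbf H_P$ has least eigenvalue at least $\lambda_0$.*

The proof is in Supplementary Materials D. Thus almost every client can fit its data with a small movement of its personalized neurons. The exceptional clients may change from round to round, but they cannot keep the shared neurons moving far.

**Theorem 5 (Arbitrary decomposition).** *Fix $L$, $q_0$ and $\eta_g$. There is a constant $\Gamma$ such that the following holds for all sufficiently large $d$. Suppose Assumption 2 holds, $m\ge d^{14L+9}$, and clients run quadratic-loss gradient descent with $\eta_lG\le d^{-2L-1}$. With probability at least $1-1/d$, for every sequence $(P_t)$ with $|P_t|\ge q_0m$, every round $t$ and every $\ell\ge1$,*

$$\frac1C\sum_c\|W_c(t)-W(0)\|^2\le\Gamma n,\qquad \frac1C\sum_c\big\|\Pi_{\ge\ell}\,h(W_c(t),\cdot)\big\|^2\le\Gamma\Big(\frac n{d_\ell}+\frac1d\Big).$$

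*Here $\Pi_{\ge\ell}=\sum_{j\ge\ell}\Pi_j$, and function norms use the uniform measure.*

The proof is in Supplementary Materials E. The theorem concerns the finite network (1) at all times. As in Wang et al., the width is polynomially large and the step size polynomially small.

If $n=o(d^\ell)$, the clients learn on average a vanishing part of the components of degree $\ell$ and above. In particular, if $n=o(d)$, their predictors are on average close to constant functions. This holds even if the federation has $d^{100}$ observations and the rule that selects the neurons knows the target.

## 5 Conclusion and Discussion

In the neural tangent regime, a fixed split with a common test distribution is worth the number of clients in (4). For FedSplit with plain averaging over all clients, that number is four. Under the conditions of Section 4, no choice of neurons lets the per-client sample requirement fall below order $d^\ell$.

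Formula (4) also shows how to raise the limit: give the personalized group less weight, enlarge the server step, or activate a smaller fraction of the clients. Partial participation helps because the shared neurons move in every round, while a client's own neurons move only when it is active. With $q=1/2$, $\eta_g=1$ and 10% participation, $k=121$.

Our results do not cover feature learning. They also do not cover the experiments of Wang et al., which use Adam and personalize selected layers of deep networks. Finally, we have not found the best constant in Theorem 5, so it remains open whether a data-driven split can improve on $1/q^2$ by a constant factor in high dimension.

## Supplementary Materials

### A. Proof of Theorem 1

**Part (a).** Put $\mathcal V=C^{-1}\sum_c\|v_c-\bar v\|^2$. By (5),
$$\mathcal R(f)=\|\bar v-f\|^2+\mathcal V/k.\tag{6}$$
For independent uniform clients $c_1,\dots,c_j$,
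$$\mathbb E\Big\|\frac1j\sum_{l=1}^jv_{c_l}-f\Big\|^2=\|\bar v-f\|^2+\mathcal V/j.$$
The average inside the norm lies in $V_{c_1}+\dots+V_{c_j}$, so the left side is at least $\mathcal A_j(f)$. Take $j=\lceil k\rceil$.

For part (b) we use a standard linearization lemma. Write $\phi(x)=\nabla h(W(0),x)$.

**Lemma 6.** *Let the neurons form one or two fixed groups, each of size at least $m_0(R,\epsilon,\delta)$, with $a_r^2$ constant within groups and $\sum_ra_r^2=1$. With probability at least $1-\delta$, the following hold for all unit $x,x'$ and all $W,W'$ within distance $R$ of $W(0)$:*

1. *$\|\nabla h(W,x)-\phi(x)\|\le\epsilon$;*
2. *$|h(W',x)-h(W,x)-\langle\phi(x),W'-W\rangle|\le\epsilon\|W'-W\|$;*
3. *in each group, the average of $x^\top x'\,\mathbb I\{w_r(0)^\top x\ge0,\ w_r(0)^\top x'\ge0\}$ is within $\epsilon$ of $H(x,x')$.*

*Proof.* Intersections of two half-spaces, which include slabs, have VC dimension $O(d)$. By uniform convergence for VC classes, with probability $1-\delta$ all their empirical frequencies in each group are within $\epsilon^2/3$ of their probabilities. This gives claim 3.

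A neuron whose activation on $x$ has changed either satisfies $|w_r(0)^\top x|\le\epsilon^2/3$ or has moved by more than $\epsilon^2/3$. The first kind makes up at most a fraction $2\epsilon^2/3$ of each group. There are at most $9R^2\epsilon^{-4}$ neurons of the second kind, a fraction at most $\epsilon^2/3$. This gives claim 1, and integration along a segment gives claim 2. ∎

**Part (b).** Since $\|\nabla h\|\le1$, all global and local iterates lie within $(2+\eta)\Lambda$ of $W(0)$. By (2) and (3), $W_c-W(0)$ is a combination of restricted gradients whose coefficients have total absolute value at most $(1+\eta)\Lambda$. Apply claims 2, 1 and 3 in this order. Each costs at most $(1+\eta)\Lambda\epsilon$, and together they replace $h(W_c,x)$ by
$$q\sum_{i\in S_c}\alpha_iH(x_i,x)+\frac{\tau-q}{C}\sum_{i=1}^N\alpha_iH(x_i,x)=\tilde h_c(x).\tag{7}$$
∎

### B. Proof of Theorem 2

**Part (a).** We may assume $\mathbb E\mathcal R(f)<\infty$. Let $v=v_c$ for an independent uniform client $c$, and write $\operatorname{Var}(v)=\mathbb E\|v-\mathbb Ev\|^2$. Since $k\ge1$, equation (6) and the law of total variance give
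$$\mathbb E\mathcal R(f)\ge\|\mathbb Ev-f\|^2+\operatorname{Var}(v)/k.$$

Fix $\ell$, and let $\mathcal P$ be the projector onto $\Pi_\ell V_c$. This subspace has dimension at most $n$ and an orthogonally invariant law. By Schur's lemma, $\mathbb E\mathcal P$ acts on degree $\ell$ as a scalar, which is at most $n/d_\ell$. For $b=\mathbb E\Pi_\ell v$, Cauchy–Schwarz gives
$$\|b\|^2=\mathbb E\langle\Pi_\ell v,\mathcal Pb\rangle\le\big(\mathbb E\|\Pi_\ell v\|^2\big)^{1/2}(n/d_\ell)^{1/2}\|b\|.$$
Hence $\operatorname{Var}(\Pi_\ell v)/k\ge\theta\|b\|^2$, where $\theta=(d_\ell-n)_+/(kn)$. Degree $\ell$ therefore contributes at least
$$\|b-\Pi_\ell f\|^2+\theta\|b\|^2\ge\frac\theta{1+\theta}\|\Pi_\ell f\|^2.$$
Summing over $\ell$ proves the claim.

**Part (b).** Let $X_c$ have rows $x_i^\top$, $i\in S_c$, and let $y_c$ be the corresponding labels. Take $\kappa=y_c$ for the gradient step, and $\kappa=(X_cX_c^\top)^{-1}y_c$ for the preconditioned step. For $b>0$, choose $\xi$ proportional to $\kappa$ so that
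$$v_c=\frac{bd}{n}\,g_c,\qquad g_c=4\sum_{i\in S_c}\kappa_iH(x_i,\cdot).$$

The odd part of $g_c$ is $x\mapsto x^\top X_c^\top\kappa$. In the first case it is a sum of $n$ independent terms, with total mean $(n/d)f$ and variance $(n/d)(1-1/d)$. In the second it is the projection of $f$ onto a uniform $n$-dimensional space of linear functions, with mean $(n/d)f$ and variance $(n/d)(1-n/d)$.

The even part of $H(x_i,\cdot)$ is bounded by $(x_i^\top x)^2/4$, so its squared norm is $O(d^{-2})$. Replacing $x_i$ by $-x_i$ preserves this function, changes the sign of $\kappa_i$, and fixes the other entries of $\kappa$. The even part of $g_c$ therefore has mean zero and second moment $O(d^{-2})\,\mathbb E\|\kappa\|^2$.

In the first case $\mathbb E\|\kappa\|^2=n$. In the second, rotation invariance gives
$$\mathbb E\|\kappa\|^2=\mathbb E\operatorname{tr}(X_cX_c^\top)^{-1}=\frac{n(d-2)}{d-n-1},$$
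because the squared distance from one row to the span of the others is $\mathrm{Beta}(\frac{d-n+1}2,\frac{n-1}2)$. In both cases the even part is negligible.

The $v_c$ are independent with mean $bf$, so (6) gives
$$\mathbb E\mathcal R(f)=(1-b)^2+\operatorname{Var}(v_1)\Big(\frac1C+\frac{1-1/C}k\Big)\longrightarrow(1-b)^2+\theta b^2.$$
Here $\theta=1/(k\gamma)$ in the first case and $\theta=(1-\gamma)/(k\gamma)$ in the second. Choose $b=1/(1+\theta)$. ∎

For a fully shared network the term containing $1/k$ is absent, and $b=1$ gives limiting error zero.

### C. Proof of Theorem 3

Let $\mathbf H^s=(H(x_i,x_j))_{i,j}$, and let $\mathbf H^p$ be its block diagonal part by clients. By (7), the fitted values are $Q\alpha$, where
$$Q=q\mathbf H^p+\frac{\tau-q}C\mathbf H^s.$$
Cauchy–Schwarz gives $\mathbf H^s\preceq C\mathbf H^p$. Hence $(\tau/C)\mathbf H^s\preceq Q\preceq\tau\mathbf H^p\preceq(\tau n/2)I$.

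Put $s=\eta_l/n\le1/(\tau n)$. After $T$ rounds, $\alpha=\varphi(Q)y$, where
$$\varphi(u)=s\sum_{t<T}(1-su)^t,\qquad \Phi(u):=u\varphi(u)=1-(1-su)^T.$$
On $[0,1/s]$, the function $\varphi^2$ is convex and nonincreasing, and $\Phi$ is concave and nondecreasing.

Fix $j$ and write $\lambda=\lambda_j\le1/2$. Let $z=(\psi_j(x_i))_{i\le N}$, and let $z_c$ be $z$ with the entries outside $S_c$ set to zero. Then
$$\langle\tilde h_c,\psi_j\rangle=\lambda\Big(qz_c+\frac{\tau-q}Cz\Big)^{\!\top}\varphi(Q)y.\tag{8}$$

**Signal.** The bounded linear map $f\mapsto\mathbb E\bar v$ commutes with orthogonal transformations, so it is scalar on each degree. By (8), its multiplier at $\psi_j$ is
$$b=\mathbb E[\zeta^\top\varphi(Q)\zeta]\ge0,\qquad\zeta=\sqrt{\tau\lambda/C}\,z.$$
Mercer's expansion gives $\mathbf H^s\succeq\lambda zz^\top$, so $Q\succeq\zeta\zeta^\top$. Thus $\zeta=Q^{1/2}\vartheta$ for some $\|\vartheta\|\le1$. Jensen's inequality, applied twice with $\Phi(0)=0$, yields
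$$b=\mathbb E[\vartheta^\top\Phi(Q)\vartheta]\le\mathbb E\Phi(\|\zeta\|^2)\le\Phi(\tau n\lambda).$$

**Noise.** By (8), the noise contributes
$$\frac{\varsigma^2\lambda^2}C\sum_c\mathbb E\Big\|\varphi(Q)\Big(qz_c+\frac{\tau-q}Cz\Big)\Big\|^2\ \ge\ \frac{\varsigma^2\lambda^2q^2}C\sum_c\mathbb E\|\varphi(Q)z_c\|^2.$$
The cross terms have nonnegative sum because $\sum_cz_c=z$.

We have $\mathbb E\|z_c\|^2=n$ and $\mathbb E[z_c^\top Qz_c]\le nu$, where $u=\tau(n\lambda+1/2)\le1/s$. Jensen's inequality for the expected spectral measure of $Q$ at $z_c$ gives $\mathbb E\|\varphi(Q)z_c\|^2\ge n\varphi(u)^2$. The noise contribution is therefore at least
$$\varsigma^2\lambda^2q^2n\,\Phi(u)^2/u^2=\nu_j\Phi(u)^2\ge\nu_jb^2.$$

The noiseless part contributes at least $(1-b)^2f_j^2$, by Jensen's inequality. The sum of the two is at least $f_j^2\nu_j/(f_j^2+\nu_j)$. Summing over $j$ completes the proof. ∎

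### D. Proof of Proposition 4

Let $w\sim N(0,I)$ and $\chi_i=\mathbb I\{w^\top x_i\ge0\}$. For measurable $\omega:\mathbb R^d\to[0,1]$, put $M[\omega]=\mathbb E[\omega(w)\chi\chi^\top]$. We first prove (i)–(iii) with $M[1]$ and $M[\omega]$ in place of $\mathbf H_{[m]}$ and $\mathbf H_P$, whenever $\mathbb E\omega\ge q_1:=q_0/2$. Constants depend only on $L$ and $q_0$. All $o(1)$ terms are uniform as $d\to\infty$.

Expand $\mathbb I\{u\ge0\}=\sum_j\beta_j\mathrm{He}_j(u)$ in orthonormal Hermite polynomials. Then $\sum_j\beta_j^2=1/2$, and $\beta_j\ne0$ for odd $j$. Fix an odd $D>6L$, and choose the sign of $\mathrm{He}_D$ so that $\beta:=\beta_D>0$. With $\rho=d^{-1/3}$ we have $N^2(2\rho)^D=o(1)$.

For a unit vector $z\in\mathbb R^N$, define
$$F=\sum_iz_i\chi_i,\qquad T=\sum_iz_i\mathrm{He}_D(w^\top x_i).$$
Then $z^\top M[\omega]z=\mathbb E[\omega F^2]$. Write $F=F^{\rm lo}+F^{\rm hi}$, where $F^{\rm lo}$ collects the degrees below $D$.

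**Step 1: claims (i) and (ii).** Recall that $\mathbb E[\mathrm{He}_j(w^\top x)\mathrm{He}_l(w^\top x')]=\delta_{jl}(x^\top x')^j$. For $j\ge D$, the matrix with entries $(x_i^\top x_{i'})^j$ is within $N\rho^D=o(1)$ of the identity. Hence
$$\mathbb ET^2=1+o(1),\quad\mathbb E[FT]=\beta+o(1),\quad\mathbb EF^2\ge\beta^2-o(1),\quad\mathbb E(F^{\rm hi})^2\le1.\tag{9}$$
The third relation gives (i).

The inequality of Carbery and Wright (2001) states that a nonzero polynomial $p$ of degree at most $D$ in a Gaussian vector satisfies
$$\Pr(|p|\le u\|p\|_2)\le c_1Du^{1/D},$$
with $c_1$ absolute. Choose $u$ so that the right side equals $q_1/2$. Then $\mathbb E[\omega p^2]\ge(q_1u^2/2)\,\mathbb Ep^2$. Apply this to $p=F-F^{\rm hi}$ and use (9) to obtain
$$\mathbb EF^2=O\big(\mathbb E[\omega F^2]+1\big).\tag{10}$$
This is (ii).

**Step 2: fourth moments.** Let $g_1,\dots,g_4$ be fixed functions with finite Gaussian sixth moments. Suppose $g_1$ has no Hermite component below degree $D$, and $i_1\notin\{i_2,i_3,i_4\}$. For large $d$, the projection of $x_{i_1}$ onto the span of the other three inputs has some length $\varrho\le2\rho$.

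Condition on the projection of $w$ onto that span. This multiplies the degree-$j$ coefficient of $g_1$ by $\varrho^j$. Hölder's inequality then gives
$$\Big|\mathbb E\prod_{l=1}^4g_l(w^\top x_{i_l})\Big|\le(2\rho)^D\|g_1\|_2\prod_{l=2}^4\|g_l\|_6.\tag{11}$$
Unit vectors have $\ell_1$ norm at most $\sqrt N$. In a fourfold sum with unit coefficient vectors, all such terms therefore contribute $o(1)$ in total.

In the expansions of $\mathbb ET^4$ and $\mathbb E(F^{\rm hi})^4$, only terms whose indices are paired remain. Both moments are thus $O(1)$. Gaussian hypercontractivity gives $\|F^{\rm lo}\|_4\le3^{D/2}\|F^{\rm lo}\|_2$. Together with (10) and Cauchy–Schwarz, this yields a constant $B_1$ such that
$$\mathbb E[\omega F^2]\le1\quad\Longrightarrow\quad\mathbb E[F^2T^2]\le B_1.\tag{12}$$

**Step 3: claim (iii).** Put $\lambda_1=q_1^2\beta^2/8$, and fix an integer $B\ge16B_1/(q_1\beta)^2$. Suppose $B$ distinct clients $b$ have unit vectors $z_b$, supported on $S_b$, with $\mathbb E[\omega F_b^2]<\lambda_1$. Let $Y_b=F_bT_b$, and let $\bar Y$ be the average of these $B$ variables.

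For $b\ne b'$ the supports are disjoint. In the expansion of $\mathbb E[Y_bY_{b'}]$, inequality (11) applies unless $F_b$ and $T_b$ use the same index and $F_{b'}$ and $T_{b'}$ use the same index. With $g(u)=\mathbb I\{u\ge0\}\mathrm{He}_D(u)$, it follows that
$$\mathbb E[Y_bY_{b'}]=\sum_{i,i'}z_{b,i}^2z_{b',i'}^2\,\mathbb E[g(w^\top x_i)g(w^\top x_{i'})]+o(1)=\beta^2+o(1).$$
The last step uses $\mathbb Eg=\beta$ and the fact that each covariance is at most $\rho\|g\|_2^2$ in absolute value.

By (9) and (12), $\operatorname{Var}\bar Y\le B_1/B+o(1)$. Therefore
$$\mathbb E[\omega\bar Y]\ge\mathbb E\omega\,\mathbb E\bar Y-(\operatorname{Var}\bar Y)^{1/2}\ge\tfrac34q_1\beta-o(1).$$
But Cauchy–Schwarz gives $\mathbb E[\omega Y_b]\le\sqrt{2\lambda_1}=q_1\beta/2$ for each $b$. This contradiction proves (iii).

**Step 4: finite width.** Let $A(w)=(1,\chi\chi^\top)\in\mathbb R^{1+N^2}$, so that $\|A\|\le N+1$, and put $A_r=A(w_r(0))$. Since $A$ takes finitely many values, the set $\mathcal Z=\{\mathbb E[\omega A]:0\le\omega\le1\}$ is compact and convex. Its support function is $\theta\mapsto\mathbb E\langle\theta,A\rangle_+$. For every $P$,
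$$\operatorname{dist}\Big(\frac1m\sum_{r\in P}A_r,\ \mathcal Z\Big)\le\sup_{\|\theta\|\le1}\Big\{\frac1m\sum_{r=1}^m\langle\theta,A_r\rangle_+-\mathbb E\langle\theta,A\rangle_+\Big\}.$$
By symmetrization and contraction, the right side has expectation at most $2(N+1)/\sqrt m$. By Markov's inequality, with probability at least $1-1/(2d)$ it is at most $4d(N+1)/\sqrt m=o(1/N)$.

Write $M_P=m^{-1}\sum_{r\in P}\chi\chi^\top(w_r(0))$. On this event, each $M_P$ is within $o(1/N)$ of some $M[\omega]$ with $\mathbb E\omega\ge|P|/m-o(1/N)$. Also $\|M[1]-M[\omega]\|\le N(1-\mathbb E\omega)$, so $\|M_{[m]}-M[1]\|=o(1)$. Thus (i)–(iii) hold for the matrices $M_P$ after adjusting the constants.

Finally, $\mathbf H_P$ is the entrywise product of $M_P$ with $(x_i^\top x_j)_{i,j}$. By the Schur product theorem this operation preserves the semidefinite order, and it fixes the identity. All three claims transfer. ∎

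### E. Proof of Theorem 5

Put $\epsilon=d^{-2L-1}$, $R=d^{L+1}$ and $s=\eta_lG/n\le\epsilon/n$. Here $\eta=\eta_g$. We work on the events of Proposition 4 and of Lemma 6, applied to a single group with $\delta=1/(2d)$. Constants depend only on $L,q_0,\eta$.

Let $e_c\in\mathbb R^n$ be client $c$'s residual at the start of a round, and let $e$ be the stacked residual. A superscript $+$ denotes the next round. If $e=0$, nothing moves again, so we consider only rounds with $e\ne0$. Let $J_c$ have rows $\phi(x_i)$, $i\in S_c$. Using the current split, define
$$U_c=(J_c^\top e_c)^p,\qquad Z=\frac\eta C\sum_b(J_b^\top e_b)^s,\qquad\mathcal E=\frac1C\sum_c\|U_c\|^2+\frac1\eta\|Z\|^2.$$
Convexity and Proposition 4(i) give
$$\mathcal E\ge\min(1,\eta)\Big\|\frac1C\sum_cJ_c^\top e_c\Big\|^2\ge\min(1,\eta)\,\lambda_0\frac{\|e\|^2}{C^2}.\tag{13}$$

**Step 1: one round.** Suppose $\|e\|\le\sqrt N$ and every $W_c$ is within $R-1$ of $W(0)$. A client's vector of predictions is $\sqrt n$-Lipschitz in $W$. Each local step therefore changes its residual by at most $\eta_l$ times the current norm, and all its local residuals lie within $2\epsilon\|e_c\|$ of $e_c$.

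All movements in the round are $O(\epsilon\sqrt N)=o(1)$, so Lemma 6 applies throughout. It gives
$$W_c^+-W_c=s(U_c+Z)+O(s\epsilon\sqrt n\|e\|),\qquad e_c^+-e_c=-sJ_c(U_c+Z)+O(s\epsilon n\|e\|).$$
In particular, $\|e_c^+-e_c\|^2=O(s^2n^2\|e\|^2)=O(s\epsilon n\|e\|^2)$. Since $\epsilon nC^2\le1/d$, inequality (13) shows that $\epsilon n\|e\|^2=O(\mathcal E/d)$. Consequently,
$$\|e_c^+\|^2=\|e_c\|^2-2s\|U_c\|^2-2s\langle J_c^\top e_c,Z\rangle+O(s\mathcal E/d),\tag{14}$$
$$\Big(\frac1C\sum_c\|W_c^+-W_c\|^2\Big)^{1/2}=O(s\sqrt{\mathcal E}).\tag{15}$$

Sum (14) over clients and use $\sum_c\langle J_c^\top e_c,Z\rangle=C\|Z\|^2/\eta$. For large $d$ we obtain
$$\|e^+\|^2\le\|e\|^2-sC\mathcal E,\qquad\text{hence}\qquad s\sqrt{\mathcal E}\le\frac{2\|e\|}{C\sqrt{\mathcal E}}\big(\|e\|-\|e^+\|\big).\tag{16}$$

By (13), the ratio in (16) is $O(1)$. Since $\|e(0)\|\le\sqrt N$, telescoping and (15) show that each client has moved by $O(\sqrt{CN})\le R-1$ in total. The hypotheses of this step therefore hold in every round, by induction. For every $t'$, we conclude that
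$$\sum_{t\ge t'}s\sqrt{\mathcal E(t)}=O(\|e(t')\|),\qquad\sum_{t\ge0}s\,\mathcal E(t)\le n.\tag{17}$$

**Step 2: the early rounds.** Let $t_0\le\infty$ be the first round in which $C\mathcal E<\lambda_0\|e\|^2/2$. Before $t_0$, the ratio in (16) is $O(C^{-1/2})$. Hence
$$\sum_{t<t_0}s\sqrt{\mathcal E(t)}=O(\sqrt{N/C})=O(\sqrt n).\tag{18}$$

We next show that the residual cannot accumulate on any one client. Proposition 4(ii) gives $\|J_c^\top e_c\|\le\sqrt B(\|U_c\|+\|e_c\|)$. Insert this in (14), complete the square in $\|U_c\|$, and use $\|Z\|^2\le\eta\mathcal E$. The result is
$$\|e_c^+\|^2\le\|e_c\|^2+O(s\mathcal E)+O(s\sqrt{\mathcal E})\,\|e_c\|.$$
Let $E_*$ be the supremum of $\|e_c(t)\|$ over all $c$ and all $t\le t_0$. It is finite, and (17) and (18) give $E_*^2\le O(n)+O(\sqrt n)E_*$. Thus $E_*^2=O(n)$.

**Step 3: the remaining rounds.** Suppose $t_0<\infty$. At round $t_0$, Proposition 4(iii) gives $\|U_c\|^2\ge\lambda_0\|e_c\|^2$ outside a set of at most $B$ clients. On the other hand,
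$$\sum_c\|U_c\|^2\le C\mathcal E<\lambda_0\|e\|^2/2.$$
The exceptional clients must therefore hold at least half of $\|e\|^2$, and $\|e(t_0)\|^2\le2BE_*^2=O(n)$.

By (17) and (18), $\sum_{t\ge0}s\sqrt{\mathcal E(t)}=O(\sqrt n)$, whether or not $t_0$ is finite. Equation (15) and the triangle inequality now give the first assertion of the theorem.

**Step 4: the predictors.** The integral operator of $H$ has trace $1/2$, and its eigenvalue on degree $j$ has multiplicity $d_j$. Its norm on degrees $\ell$ and above is therefore at most $1/(2d_\ell)$.

By Lemma 6, the kernel $\langle\phi(x),\phi(x')\rangle$ is uniformly within $\epsilon$ of $H$. The map $\Delta\mapsto\Pi_{\ge\ell}\langle\phi(\cdot),\Delta\rangle$ thus has squared norm at most $1/(2d_\ell)+\epsilon$. Claim 2 of Lemma 6 gives
$$\|\Pi_{\ge\ell}h(W_c,\cdot)\|^2\le(1/d_\ell+4\epsilon)\,\|W_c-W(0)\|^2.$$
Average over clients and use $n\epsilon\le1/d$. ∎
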